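# THE FITZPATRIFICATION AND THE SPEED OF BREZIS–HARAUX APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simons proved the Brezis–Haraux theorem by passing through the range of the fitzpatrification of a sum. We ask how fast the points of this range can be approximated, and whether the passage loses anything. For general rectangular summands, the resulting order of approximation is best possible. If each summand is a subdifferential plus a continuous linear operator of angle $\theta<\pi/2$ on a reflexive space, and the sum is maximal monotone, then the normalized residuals at dyadic scales lie in weak $\ell^p$, with the sharp exponent $p=2\pi/(\pi-2\theta)$. We deduce that, for cyclic projections onto any $m\ge2$ nonempty closed convex subsets of a Hilbert space, the $n$th displacement is $o(n^{-1/2})$, and the sum of the squares of the first $N$ displacements has worst-case order $(\log N)^{1-2/m}$. For compositions of averaged maps, each with a fixed point, the sharp order of the displacement is $n^{-1/4}$. We also find the exact deterministic resolvent complexity of approximating a point of the range of a fitzpatrification in infinite-dimensional Hilbert space.

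## 1. Introduction

Scalars are real unless we say otherwise, and $E$ is a nonzero reflexive Banach space with duality map $J$. For a monotone multifunction $U\colon E\rightrightarrows E^*$ with graph $G(U)\neq\emptyset$ and range $R(U)$, the Fitzpatrick function is
$$\varphi_U(z,z^*):=\sup_{(y,y^*)\in G(U)}\big[\langle z,y^*\rangle+\langle y,z^*\rangle-\langle y,y^*\rangle\big].$$
Simons [13] defines the *fitzpatrification* $U_F$ by $G(U_F):=\operatorname{dom}\varphi_U$, and calls $U$ *rectangular* if $D(U)\times R(U)\subset G(U_F)$. When $S$ and $T$ are rectangular and $S+T$ is maximal monotone, he obtains the closure part of the Brezis–Haraux theorem [6] from the inclusions
$$R(S)+R(T)\subset R\big((S+T)_F\big)\subset\overline{R(S+T)}.\tag{1.0.1}$$
Our subject is the middle set. How fast can its points be approximated, and can those of $R(S)+R(T)$ be approximated faster?

To measure this, let $U$ be maximal monotone, solve $x^*\in Uu_t+t^{-1}Ju_t$, and write the residual $\|u_t\|/t$ as $a(t)/\sqrt t$. The proof of [13, Lemma 7.1] shows that $a$ is bounded on $[1,\infty[$ if $x^*\in R(U_F)$. We will see in Example 3.3 that $a(t)$ need not tend to $0$, even when $x^*$ lies in the first set in (1.0.1).

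More is true when $S$ and $T$ are each the sum of a subdifferential and a continuous linear operator of angle $\theta<\pi/2$. An inequality for sectorial forms, Theorem 2.2, leads to Theorem 5.1: if $S+T$ is maximal monotone and $x^*\in R(S)+R(T)$ then
$$\sum_{j\in\Gamma}a(2^j)^2=O\big(|\Gamma|^{2\theta/\pi}\big)$$
uniformly over all finite sets $\Gamma$ of nonnegative integers. The polytopes of Lemma 2.3 lead to Theorem 5.2, which shows that this exponent is sharp for every $\theta$.

These results lead in turn to Theorems 6.2 and 6.3. Let $(x_n)$ be an orbit of the composition of the projections onto $m\ge2$ nonempty closed convex subsets of a Hilbert space. The sets need not meet, and the composition need not have a fixed point. Bauschke [2] proved that $x_n-x_{n+1}\to0$. We prove that
$$\|x_n-x_{n+1}\|=o(n^{-1/2})\quad\text{and}\quad\sum_{n=1}^N\|x_n-x_{n+1}\|^2=O\big((\log N)^{1-2/m}\big),$$
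and that both exponents are best possible. In particular, the displacements can fail to be square summable as soon as there are three sets.

Sections 3 and 4 deal with $R(U_F)$ itself. Theorem 3.2 says that, in Hilbert space, the relaxed resolvents of the maximal monotone $U$ with $0\in R(U_F)$ are exactly the restrictions of compositions of averaged maps that each have a fixed point. Theorem 4.1 gives the exact deterministic complexity of approximating a zero of such a $U$. Theorem 4.2 and Corollary 4.3 give the sharp order $n^{-1/4}$ for simple iteration.

The closest earlier rates are due to Kohlenbach [8], who obtained a polynomial rate in Bauschke's theorem, and Sipoş [14], who did the same for its extension to averaged maps by Bauschke and Moursi [4]. For maps with fixed points, [14, Theorem 2.8] yields the order $n^{-1/8}$ for two maps, and a slower order for more. For affine subspaces, the bound $O(n^{-1/2})$ follows from the work of Reich and Zalas [12]. Standard facts about resolvents and proximal maps can be found in [3].

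## 2. Sectorial forms

In this section, $0\le\theta<\pi/2$ and $\beta:=1-2\theta/\pi\in\,]0,1]$. The letters $c$ and $C$ denote positive constants that depend only on $\theta$ and may change from line to line. The letter $\Gamma$ always denotes a nonempty finite set of nonnegative integers.

**Definition 2.1.** A bilinear form $b$ on a vector space $V$ *has angle* $\theta$ if, for all $v,w\in V$,
$$b(v,v)\ge0\quad\text{and}\quad|b(v,w)-b(w,v)|\le\tan\theta\,\big[b(v,v)+b(w,w)\big].$$
Equivalently, the sesquilinear extension of $b$ to the complexification of $V$ takes its diagonal values in the closed sector $|\arg z|\le\theta$. A linear map $L\colon E\to E^*$ *has angle* $\theta$ if the form $(v,w)\mapsto\langle w,Lv\rangle$ does.

By splitting $b$ into its symmetric and skew parts and rescaling $v$ and $w$, we obtain
$$|b(v,w)|\le(1+\tan\theta)\sqrt{b(v,v)\,b(w,w)}.\tag{2.1.1}$$

Theorem 2.2 will be used in Theorem 5.1. Its proof averages inequalities against a nonnegative kernel and then checks the phase of a Fourier multiplier. This device is familiar from the work of Zames and Falb [15]. Our kernel is that of the Grünwald–Letnikov difference of order $\beta$.

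**Theorem 2.2.** *Let $b$ have angle $\theta$ on $V$. For $j\ge0$, let $v_j\in V$ and $\psi_j\ge0$, and let $0\le r_0\le r_1\le\cdots$. Suppose that*
$$0\le l<j\quad\Longrightarrow\quad2^{-j}r_j(r_j-r_l)\le\psi_l-\psi_j+b(v_j,v_l-v_j).\tag{2.2.1}$$
*Put $\Delta:=r_0^2+\psi_0+b(v_0,v_0)$. Then, for every $\Gamma$,*
$$\sum_{j\in\Gamma}2^{-j}r_j^2\le C\Delta|\Gamma|^{1-\beta}.$$

*Proof.* For $j\ge1$, let $\alpha_j:=2^{-j}r_j(r_j-r_{j-1})$. Then
$$0\le l<j\quad\Longrightarrow\quad0\le\alpha_j\le\psi_l-\psi_j+b(v_j,v_l-v_j).\tag{2.2.2}$$
Taking $l=0$ and using (2.1.1), we get $b(v_j,v_j)\le2\psi_0+(1+\tan\theta)^2b(v_0,v_0)$. Hence $\psi_0+b(v_j,v_0)\le C\Delta$. We first deduce from (2.2.2) that
$$\alpha_1+\dots+\alpha_k\le C\Delta k^{1-\beta}.\tag{2.2.3}$$

Write $(1-z)^\beta=1-\sum_{l\ge1}c_lz^l$ for $|z|\le1$. Then $c_l\ge0$ and $\sum_lc_l=1$. Let $s_j:=\sum_{l\ge j}c_l$. Since $s_1+\dots+s_k$ is the coefficient of $z^{k-1}$ in $(1-z)^{\beta-2}$,
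$$s_1+\dots+s_k=\prod_{l=1}^{k-1}\Big(1+\frac{1-\beta}l\Big)\le e\,k^{1-\beta}.$$
Fix $j$, and average (2.2.2) with weight $s_j$ for $l=0$ and weights $c_{j-l}$ for $1\le l<j$. This gives
$$\alpha_j\le s_j\big[\psi_0+b(v_j,v_0)\big]-\Big[\psi_j-\sum_{l=1}^{j-1}c_{j-l}\psi_l\Big]-b\Big(v_j,\,v_j-\sum_{l=1}^{j-1}c_{j-l}v_l\Big).$$
Now sum over $1\le j\le k$. The first terms contribute at most $C\Delta k^{1-\beta}$. The second brackets have a nonnegative sum, because $\psi_l\ge0$ and $\sum_lc_l=1$. Finally, with $\hat v(\omega):=\sum_{j=1}^ke^{ij\omega}v_j$ and $b$ extended so as to be linear in its first variable,
$$\sum_{j=1}^kb\Big(v_j,\,v_j-\sum_{l=1}^{j-1}c_{j-l}v_l\Big)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{-i\omega})^\beta\,b\big(\hat v(\omega),\hat v(\omega)\big)\,d\omega.$$
The two factors in the integrand lie in sectors of half-angles $\beta\pi/2$ and $\theta$. These add up to $\pi/2$, so the integrand has nonnegative real part. This establishes (2.2.3).

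Condition (2.2.2) is inherited by every subsequence that retains the index $0$. Consequently, $\sum_{j\in\Gamma}\alpha_j\le C\Delta|\Gamma|^{1-\beta}$ whenever $0\notin\Gamma$. Since $r_j^2-r_{j-1}^2\le2^{j+1}\alpha_j$, we have
$$2^{-j}r_j^2\le2^{-j}r_0^2+2\sum_{l=0}^{j-1}2^{-l}\alpha_{j-l}.$$
The result follows by summing over $j\in\Gamma$ and applying the preceding estimate to the positive elements of each set $\Gamma-l$. □

Lemma 2.3 supplies the examples for Theorems 5.2 and 6.3. If $W$ is a complex Hilbert space with inner product $(\cdot|\cdot)$, linear in the first variable, we regard $\mathbb R\times W$ as a real Hilbert space. We write $N_Q$ for the normal cone multifunction of a closed convex set $Q$.

**Lemma 2.3.** *There exists $\Lambda\ge2$, depending only on $\theta$, with the following property. For every integer $k\ge1$, there are a finite-dimensional complex Hilbert space $W$ and $w_0,\dots,w_k\in W$ such that, with $p_j:=(\Lambda^j,w_j)$ and $Q:=\operatorname{co}\{p_0,\dots,p_k\}$:*

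(a) $\|w_0\|^2\le Ck^\beta$, *and* $\|p_j-p_0\|\le C\Lambda^j$ *for* $0\le j\le k$.

(b) $-(\Lambda^{-j},e^{i\theta}w_j)\in N_Q(p_j)$ *for* $0\le j\le k$.

*Proof.* Let $\chi(s):=(k+is)^\beta-(1+is)^\beta$. If $\beta=1$ then $\chi$ is a nonnegative constant. If $\beta<1$ then $\chi(s)$ is a fixed positive multiple of
$$\int_0^\infty e^{-is\omega}\,(e^{-\omega}-e^{-k\omega})\,\omega^{-1-\beta}\,d\omega.$$
In both cases $\chi$ is positive definite, so there exist $v_0,\dots,v_k\in\mathbb C^{k+1}$ with $(v_j|v_l)=\chi(j-l)$. Put
$$\rho_j:=(2k^\beta/\cos\theta)^{1/2}(2-j/k)\quad\text{and}\quad w_j:=(v_j,\rho_j)\in\mathbb C^{k+2}.$$
Then $\|w_0\|^2\le Ck^\beta$ and, with $s:=j-l$,
$$(w_j|w_l-w_j)=\big[1-(1+is)^\beta\big]+\big[(k+is)^\beta-k^\beta\big]+\rho_j(\rho_l-\rho_j).\tag{2.3.1}$$
Each of the three terms has modulus at most $C|s|$. The second has modulus at most $|s|k^{\beta-1}$.

Let $h(s):=\operatorname{Re}e^{i\theta}[1-(1+is)^\beta]$. Then $h(0)=0$ and
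$$h'(s)=\beta|1+is|^{\beta-1}\sin\big(\theta-(1-\beta)\arctan s\big).$$
Since $(1-\beta)\pi/2=\theta$, the function $h$ is strictly increasing on $[0,\infty[$ if $\theta>0$, and vanishes if $\theta=0$. For $s\ge1$ we also have $\cos\theta\,\rho_j(\rho_l-\rho_j)\ge2sk^{\beta-1}$. Thus, from (2.3.1),
$$l<j\quad\Longrightarrow\quad\operatorname{Re}e^{i\theta}(w_j|w_l-w_j)\ge h(1)+k^{\beta-1}\ge c.$$
After multiplying all the $w_j$ by a constant, we may assume that this lower bound is $1$, and that $|(w_j|w_l-w_j)|\le C_0|j-l|$ for all $j,l$, where $C_0\ge1$ depends only on $\theta$. It follows that $\|w_j-w_0\|^2\le2C_0j$, and so (a) holds with $\Lambda:=1+C_0$.

For (b), we must show that
$$1-\Lambda^{l-j}-\operatorname{Re}e^{i\theta}(w_j|w_l-w_j)\le0\qquad(0\le l\le k).$$
This is clear if $l\le j$. If $l>j$, it follows from $\Lambda^{l-j}\ge1+C_0(l-j)$. □

## 3. The range of the fitzpatrification

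Let $U\colon E\rightrightarrows E^*$ be maximal monotone, $x^*\in E^*$ and $t>0$. By Rockafellar's surjectivity theorem [13, Theorem 6.1(b)], $tU+J$ is surjective. So there exists $(u_t,u_t^*)\in G(U)$ with $t(x^*-u_t^*)\in Ju_t$. We put
$$r(t):=\|u_t\|\quad\text{and}\quad a(t):=r(t)/\sqrt t=\sqrt t\,\|x^*-u_t^*\|,$$
and call $a$ the *normalized residual* of $U$ at $x^*$.

Part (a) of the next lemma is standard, and part (b) is the computation in [13, Lemma 7.1].

**Lemma 3.1.** *Let $U\colon E\rightrightarrows E^*$ be maximal monotone and $x^*\in E^*$.*

(a) *$r(t)$ does not depend on the choice of $u_t$. Furthermore, $r(t)$ is nondecreasing and $r(t)/t$ is nonincreasing.*

(b) *If $x^*\in R(U_F)$ then $a$ is bounded on $[1,\infty[$.*

*Proof.* For any choices of $u_s$ and $u_t$,
$$0\le\langle u_s-u_t,u_s^*-u_t^*\rangle\le-\big(\|u_s\|-\|u_t\|\big)\big(\|u_s\|/s-\|u_t\|/t\big),$$
which gives (a). If $M:=\varphi_U(z,x^*)-\langle z,x^*\rangle$ is finite then $\langle u_t-z,x^*-u_t^*\rangle\le M$. Thus $a(t)^2\le M+\|z\|a(t)/\sqrt t$, which gives (b). □

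From now on, $H$ is a nonzero Hilbert space and $I$ is the identity. A map $A\colon H\to H$ is *averaged with modulus* $\kappa>0$ if, for all $x,y\in H$,
$$\|Ax-Ay\|^2+\kappa^{-1}\|(I-A)x-(I-A)y\|^2\le\|x-y\|^2.\tag{3.1.1}$$
It is *firmly nonexpansive* if we can take $\kappa=1$. By the Cauchy–Schwarz inequality, moduli add under composition.

We write $A_U:=(I+U)^{-1}$ for the resolvent of a maximal monotone $U$. If $0<\lambda<2$ then, by Minty's theorem, the maps with modulus $\lambda/(2-\lambda)$ are exactly the *relaxed resolvents* $I-\lambda(I-A_U)$. Writing $x=y+y^*$ with $(y,y^*)\in G(U)$, we see that
$$4\varphi_U(z,0)=\sup_{x\in H}\big[\|(2A_U-I)x-z\|^2-\|x-z\|^2\big].\tag{3.1.2}$$

Theorem 3.2 explains what the condition $0\in R(U_F)$ means. It will be used in Example 3.3, Corollary 4.3 and Example 4.4.

**Theorem 3.2.** *For $A\colon H\to H$, the following are equivalent:*

(a) *$A=I-\lambda(I-A_U)$, where $0<\lambda<2$, $U$ is maximal monotone and $0\in R(U_F)$.*

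(b) *$A$ is the restriction to $H$ of $A_m\cdots A_1$, where the $A_\nu$ are averaged maps on a Hilbert space containing $H$, and each $A_\nu$ has a fixed point $p_\nu$.*

*If (b) holds with moduli $\kappa_\nu$ and $\kappa:=\sum_\nu\kappa_\nu$, then (a) holds with $\lambda/(2-\lambda)=2\kappa$ and*
$$\lambda\varphi_U(z,0)\le\sum_\nu\kappa_\nu\|p_\nu-z\|^2\qquad(z\in H).\tag{3.2.1}$$

*Proof.* Suppose that (a) holds. Choose $z$ and $h>0$ with $\varphi_U(z,0)\le h^2$. The pairs $\big((y,h),(y^*,-h)\big)$, for $(y,y^*)\in G(U)$, together with the pair $\big((z,2h),(0,0)\big)$, form a monotone set over $H\times\mathbb R$. Let $V$ be a maximal monotone extension of this set. Then
$$A_V(x,0)=(A_Ux,h)\quad\text{and}\quad A_V(z,2h)=(z,2h).\tag{3.2.2}$$
So (b) holds with $A_1:=I-\lambda(I-A_V)$ and $A_2$ the projection onto $H\times\{0\}$.

Suppose that (b) holds, and let $\lambda/(2-\lambda)=2\kappa$. Since $A$ has modulus $\kappa$, it also has modulus $2\kappa$. Thus $A=I-\lambda(I-A_U)$ with $U$ maximal monotone on $H$. From (3.1.1),
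$$\begin{aligned}\|A_\nu x-z\|^2-\|x-z\|^2&\le-\kappa_\nu^{-1}\|x-A_\nu x\|^2+2\langle A_\nu x-x,p_\nu-z\rangle\\&\le-(2\kappa_\nu)^{-1}\|x-A_\nu x\|^2+2\kappa_\nu\|p_\nu-z\|^2.\end{aligned}$$
Adding these inequalities along the composition and using Cauchy–Schwarz,
$$\|Ax-z\|^2-\|x-z\|^2+(2\kappa)^{-1}\|x-Ax\|^2\le2\sum_\nu\kappa_\nu\|p_\nu-z\|^2.$$
If $x=y+y^*$ with $(y,y^*)\in G(U)$, the left side equals $2\lambda\langle z-y,y^*\rangle$. This gives (3.2.1), and hence (a). □

**Example 3.3.** Let $H=\mathbb R$ and $U=\partial(-\log)$, so that $\varphi_U(0,0)=1$. Let $V$ be as in (3.2.2) with $z=0$ and $h=1$. On $\mathbb R^2$, put $S:=N_{\mathbb R\times\{0\}}$ and $T:=I-A_V$.

Then $S$ is rectangular because it is a subdifferential. Since $T$ is firmly nonexpansive, $\langle x-u,Tu-Ty\rangle\le\frac14\|x-y\|^2$ for all $x,y,u$, so $T$ is rectangular too. Both have a zero, and $S+T$ is maximal monotone. For $x^*=0$, direct computation gives $u_t=(t/\sqrt{1+t},0)$, and so $a(t)\to1$. Thus, for general rectangular multifunctions, the order obtained from (1.0.1) and Lemma 3.1(b) cannot be improved.

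## 4. Iteration without a zero

A *deterministic method* chooses points $x_1,x_2,\dots\in H$, each $x_n$ being an arbitrary function of $A_Ux_1,\dots,A_Ux_{n-1}$. Its *residuals* are $g_n:=x_n-A_Ux_n\in R(U)$.

Theorem 4.1 shows that the quadratic inequality in the proof of Lemma 3.1(b) also gives the exact complexity. The case $M=0$, in which $U$ has a zero, is known: the upper bound is due to Kim [7] and Lieder [9], and the lower bound to Park and Ryu [11]. We use the potential function from that theory, and a deformation of the cyclic shift used in [11].

**Theorem 4.1.** *Let $K,M\ge0$ and $N\ge1$. Let $\mathcal U$ be the class of maximal monotone $U$ on $H$ such that $\varphi_U(z,0)\le M$ for some $z$ with $\|z\|\le K$, and put*
$$\varrho:=\frac{K+\sqrt{K^2+4NM}}{2N}.$$

(a) *The Halpern iteration $x_1:=0$, $x_{n+1}:=\frac n{n+1}(x_n-2g_n)$ satisfies $\|g_N\|\le\varrho$ for every $U\in\mathcal U$.*

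(b) *If $H$ is infinite-dimensional then, for every deterministic method, there exists $U\in\mathcal U$ such that $\|g_n\|\ge\varrho$ for all $n\le N$.*

*Proof.* (a) Let $y_n:=A_Ux_n$ and $\Pi_n:=n^2\|g_n\|^2+n\langle y_n,g_n\rangle$. Then $\Pi_1=0$. Since $(n+1)(y_{n+1}+g_{n+1})=n(y_n-g_n)$,
$$\Pi_n-\Pi_{n+1}=n(n+1)\langle y_{n+1}-y_n,g_{n+1}-g_n\rangle\ge0.$$
Consequently, $N\|g_N\|^2\le-\langle y_N,g_N\rangle\le M+K\|g_N\|$, as required.

(b) We may assume that $\varrho>0$. Put $\mu:=2\varrho\sqrt N$ and $s:=K/\sqrt N$. Then $\mu\ge2s$ and $\mu^2-2\mu s=4M$. Let $\gamma:=s/(\mu-s)\in[0,1]$.

Given orthonormal $e_1,\dots,e_N$, let $Z$ be the linear contraction with $Ze_n=e_{n+1}$ for $n<N$, $Ze_N=-\gamma e_1$, and $Z=I$ on the orthogonal complement of the $e_n$. Define a maximal monotone $U$ by $(2A_U-I)x=\mu e_1+Zx$. Let $z:=s(e_1+\dots+e_N)$, so that $\|z\|=K$. With $\xi:=\langle x,e_N\rangle$,
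$$\begin{aligned}\|\mu e_1+Zx-z\|^2-\|x-z\|^2&=(\mu-s-\gamma\xi)^2-(\xi-s)^2\\&=4M-(1-\gamma^2)\xi^2.\end{aligned}$$
Hence $U\in\mathcal U$, by (3.1.2).

We choose the $e_n$ while the method runs. When it produces $x_n$, take a unit vector $e_n$ orthogonal to $x_1,\dots,x_n,e_1,\dots,e_{n-1}$. Whatever the later choices,
$$-2g_n=\mu e_1+\sum_{l<n}\langle x_n,e_l\rangle(e_{l+1}-e_l),$$
so $A_Ux_n$ is already determined. The inner product of this vector with $e_1+\dots+e_N$ is $\mu$. Thus $\|g_n\|\ge\mu/(2\sqrt N)=\varrho$. □

We now turn to simple iteration.

**Theorem 4.2.** *Let $U$ be maximal monotone on $H$, $\varphi_U(z,0)\le M$, $0<\lambda<2$ and $A:=I-\lambda(I-A_U)$. Let $x_n:=A^nx_0$ and $\tau:=\lambda(2-\lambda)(n+1)$. Then*
$$\|x_n-x_{n+1}\|\le2\lambda\big(\|z-x_0\|\,\tau^{-1/2}+\sqrt M\,\tau^{-1/4}\big).$$

*Proof.* Let $x'\in H$. Summing (3.1.1) along the orbits of $x_0$ and $x'$, we find $l\le n$ at which their displacements differ by at most $\lambda\tau^{-1/2}\|x_0-x'\|$. The norms of the displacements are nonincreasing along both orbits, and so
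$$\|x_n-x_{n+1}\|\le\|x'-Ax'\|+\lambda\tau^{-1/2}\|x_0-x'\|.\tag{4.2.1}$$
Let $t:=1+\sqrt\tau$, choose $(y,y^*)\in G(U)$ with $y+ty^*=x_0$, and take $x':=y+y^*$. The right side of (4.2.1) is then $2\lambda\|y^*\|$. Finally,
$$t\|y^*\|^2=\langle x_0-y,y^*\rangle\le\|z-x_0\|\|y^*\|+M,$$
from which $\|y^*\|\le\|z-x_0\|/t+\sqrt{M/t}$. □

The next result should be compared with [14, Theorem 2.8]. Like that result, it does not require exact fixed points.

**Corollary 4.3.** *Let $A_1,\dots,A_m$ be averaged maps on $H$ with moduli $\kappa_\nu$. Put $\kappa:=\sum_\nu\kappa_\nu$ and $x_n:=(A_m\cdots A_1)^nx_0$. Then, for all $p_1,\dots,p_m\in H$,*
$$\|x_n-x_{n+1}\|\le\sum_\nu\|p_\nu-A_\nu p_\nu\|+2\Big(\frac{2\kappa}{n+1}\Big)^{1/4}\Big(\sum_\nu\kappa_\nu\|p_\nu-x_0\|^2\Big)^{1/2}.$$

*Proof.* If $A_\nu p_\nu=p_\nu$ for all $\nu$, combine (3.2.1) and Theorem 4.2 with $z:=x_0$.

In general, the maps $A_\nu+p_\nu-A_\nu p_\nu$ have the same moduli and fix the $p_\nu$. Their composition $A'$ differs from $A:=A_m\cdots A_1$ by at most $\sum_\nu\|p_\nu-A_\nu p_\nu\|$ at every point. Inequality (4.2.1) uses only the modulus $\lambda/(2-\lambda)=2\kappa$. So we can apply it to $A$, with the point $x'$ constructed for $A'$. □

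**Example 4.4.** Let $Z$ be the right shift on $\ell^2$, and define $U$ by $(2A_U-I)x=2e_1+Zx$. By (3.1.2), $\varphi_U(0,0)=1$. If $x_n:=A_U^n0$ then $x_{n+1}-x_n=2^{-n}(I+Z)^ne_1$, and so
$$\|x_n-x_{n+1}\|^2=4^{-n}\binom{2n}n\sim(\pi n)^{-1/2}.$$
Thus the order $n^{-1/4}$ in Theorem 4.2 is attained. By (3.2.2), it is also attained in Corollary 4.3, by the composition of a linear projection and a firmly nonexpansive map with a fixed point.

## 5. Brezis–Haraux approximation

We now show that the first inclusion in (1.0.1) does lose information for subdifferentials with sectorial linear perturbations. When $\theta=0$ and $E$ is a Hilbert space, Theorem 5.1 is essentially contained in D. Brézis's theory of interpolation classes [5].

**Theorem 5.1.** *Let $E$ be a nonzero reflexive Banach space and $0\le\theta<\pi/2$. Let $f,g\colon E\to\,]-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $L,L'\colon E\to E^*$ be continuous linear maps of angle $\theta$. Put $S:=\partial f+L$ and $T:=\partial g+L'$. Suppose that $S+T$ is maximal monotone and $x^*\in R(S)+R(T)$. Then the normalized residual of $S+T$ at $x^*$ satisfies*
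$$\sum_{j\in\Gamma}a(2^j)^2\le C\Delta|\Gamma|^{2\theta/\pi}\quad\text{for every }\Gamma,\tag{5.1.1}$$
*where $C$ depends only on $\theta$ and $\Delta<\infty$ is given by (5.1.2) below. In particular, $\big(a(2^j)\big)_{j\ge0}$ is in weak $\ell^p$ for $p=2\pi/(\pi-2\theta)$, and $a(t)\to0$ as $t\to\infty$.*

*Proof.* Write $x^*=y^*+Ly+z^*+L'z$ with $y^*\in\partial f(y)$ and $z^*\in\partial g(z)$. Define
$$\psi(u):=\big[f(u)-f(y)-\langle u-y,y^*\rangle\big]+\big[g(u)-g(z)-\langle u-z,z^*\rangle\big]\ge0$$
and $v(u):=(u-y,u-z)$. The form $b\big((v,v'),(w,w')\big):=\langle w,Lv\rangle+\langle w',L'v'\rangle$ has angle $\theta$ on $E\times E$. Put
$$\Delta:=\|u_1\|^2+\psi(u_1)+b\big(v(u_1),v(u_1)\big).\tag{5.1.2}$$

For $t>0$, we have $u_t^*-x^*-L(u_t-y)-L'(u_t-z)\in\partial\psi(u_t)$. Consequently, for $s>0$,
$$\langle u_t-u_s,x^*-u_t^*\rangle\le\psi(u_s)-\psi(u_t)+b\big(v(u_t),v(u_s)-v(u_t)\big).$$
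The left side is at least $r(t)\big(r(t)-r(s)\big)/t$. Taking $s=2^l$ and $t=2^j$, we obtain (5.1.1) from Lemma 3.1(a) and Theorem 2.2.

It follows from (5.1.1) that, for $\varepsilon>0$, at most $(C\Delta/\varepsilon^2)^{p/2}$ indices $j$ satisfy $a(2^j)\ge\varepsilon$. This is the weak $\ell^p$ estimate. The last assertion follows since Lemma 3.1(a) gives $a(t)\le\sqrt2\,a(2^j)$ for $2^j\le t\le2^{j+1}$. □

Theorem 5.2 shows that the exponent is sharp. The loss of square summability for $\theta>0$ is reminiscent of McIntosh's counterexample [10] to Kato's square root problem for sectorial forms.

**Theorem 5.2.** *Let $0\le\theta<\pi/2$ and $p:=2\pi/(\pi-2\theta)$. Consider Hilbert space examples in which $S=N_Q$ for a closed convex set $Q\ni0$, the map $T$ is linear with angle $\theta$ and $\|T\|\le1$, and $x^*=Tz$ with $\|z\|\le1$. All of them satisfy the hypotheses of Theorem 5.1, with $\Delta\le5$. There is $c>0$, depending only on $\theta$, such that:*

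(a) *For every integer $k\ge1$, some finite-dimensional example has $a(t)\ge ck^{-1/p}$ for $1\le t\le2^k$. Consequently, $\sum_{j<k}a(2^j)^2\ge c^2k^{2\theta/\pi}$.*

(b) *Some example has $a(t)\ge c(\log t)^{-1/p}/\log\log t$ for all $t\ge3$.*

*Proof.* The sum $S+T$ is maximal monotone by [13, Theorem 4.2]. Since $0\in(S+T)0$, we have $\|u_1\|\le\|x^*\|\le1$, and so $\Delta\le1+\|u_1-z\|^2\le5$.

(a) Use the notation of Lemma 2.3, and let $e:=(1,0)\in\mathbb R\times W$. Put $S:=N_{Q-p_0}$, $T(\xi,w):=(0,e^{i\theta}w)$ and $z:=(0,-w_0)$. Then $T$ has angle $\theta$, and Lemma 2.3(b) gives
$$x^*-\Lambda^{-j}e\in(S+T)(p_j-p_0).$$
By monotonicity, $\langle u_t-(p_j-p_0),\Lambda^{-j}e-u_t/t\rangle\ge0$. Thus, for $1\le j\le k$,
$$\tfrac12\le1-\Lambda^{-j}\le r(t)\big(\Lambda^{-j}+C\Lambda^j/t\big).$$
Given $1\le t\le2^k$, choose $j\in\{1,\dots,k\}$ with $\Lambda^{2j-2}\le t\le\Lambda^{2j}$. We obtain $a(t)\ge c$.

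Dilating the convex set and $z$ by a common factor multiplies $a$ by that factor. Since $\|z\|\le Ck^{1/p}$, (a) follows.

(b) For $s=1,2,\dots$, dilate the example from (a) with $k=2^s$ by $1/s$, and form the Hilbert direct sum of these examples. The equation for $u_t$ splits into components. Hence $a(t)\ge c\,2^{-s/p}/s$ whenever $2^s\ge\log_2t$, and we take the least such $s$. □

## 6. Cyclic projections

In this section, $m\ge2$, $\theta:=\pi/2-\pi/m$, and constants depend only on $m$. Let $f_1,\dots,f_m$ be proper, convex and lower semicontinuous on $H$, and let $P_\nu:=(I+\partial f_\nu)^{-1}$. Indicator functions give projections. Put
$$A:=P_m\cdots P_1,\qquad x_n:=A^nx_0,\qquad d_n:=x_n-x_{n+1}.$$

Lemma 6.1 will allow us to pass from the regularized equation to the orbit. It plays the role that the Ritt property plays for linear projections (see [1]).

**Lemma 6.1.** *Let $\eta:=(2m+1)/(2m+2)$. For all $n\ge0$ and $k\ge1$,*
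$$\|d_{n+k}\|^2\le\eta\|d_n\|^2+(1-\eta)\|x_k-x_0\|^2/k^2.$$

*Proof.* Put $y_0^l:=x_l$, $y_\nu^l:=P_\nu y_{\nu-1}^l$ and $g_\nu^l:=y_{\nu-1}^l-y_\nu^l\in\partial f_\nu(y_\nu^l)$. Let $y^l,g^l\in H^m$ have these components for $1\le\nu\le m$. Firm nonexpansiveness of the $P_\nu$ gives
$$\|g^l-g^{l-1}\|^2\le\|d_{l-1}\|^2-\|d_l\|^2.\tag{6.1.1}$$
In what follows, $l$ runs from $n+1$ to $n+k$. By the cyclic monotonicity of subdifferentials,
$$\sum_l\langle g^l-g^n,y^{l-1}-y^l\rangle\le0.$$
Now $\sum_\nu g_\nu^l=d_l$ and $y_\nu^{l-1}-y_\nu^l=d_l+\sum_{\mu>\nu}(g_\mu^{l-1}-g_\mu^l)$. Therefore, using (6.1.1),
$$\begin{aligned}\sum_l\langle d_l-d_n,d_l\rangle&\le m\sum_l\|g^l-g^n\|\,\|g^l-g^{l-1}\|\\&\le m\Big(\sum_l\|g^l-g^{l-1}\|\Big)^2\le mk\big(\|d_n\|^2-\|d_{n+k}\|^2\big).\end{aligned}$$
Since $\|\sum_ld_l\|\le\|x_k-x_0\|$, the left side is at least $k\|d_{n+k}\|^2-\|d_n\|\|x_k-x_0\|$. Thus
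$$(m+1)\|d_{n+k}\|^2\le(m+\tfrac12)\|d_n\|^2+\tfrac12\|x_k-x_0\|^2/k^2.\qquad\square$$

The product space in the next proof is the one to which Bauschke [2] applied the Brezis–Haraux theorem. For $m=2$, the square summability of $(d_n)$ is a classical property of alternating minimization.

**Theorem 6.2.** *Suppose that each $f_\nu$ has a minimizer $p_\nu$, and let $\delta^2:=\sum_\nu\|p_\nu-x_0\|^2$. Then, for every $\Gamma$,*
$$\sum_{j\in\Gamma}2^j\|d_{2^j}\|^2\le C\delta^2|\Gamma|^{1-2/m}.\tag{6.2.1}$$
*Consequently, $\sqrt n\,\|d_n\|$ is bounded by $C\delta$ and tends to $0$, and*
$$\sum_{n=1}^N\|d_n\|^2\le C\delta^2(\log N)^{1-2/m}\qquad(N\ge2).$$

*Proof.* We may assume that $x_0=0$ and $\min f_\nu=0$. On $H^m$, let $f(y):=\sum_\nu f_\nu(y_\nu)$, $S:=\partial f$ and $(Ty)_\nu:=y_\nu-y_{\nu-1}$, where $y_0:=y_m$. The complexification of $T$ is normal, with spectrum $\{1-\zeta\colon\zeta^m=1\}$. So $T$ has angle $\theta$ and $\|T\|\le2$. The sum $S+T$ is maximal monotone, and $0\in S\bar p+T0$, where $\bar p:=(p_1,\dots,p_m)$.

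Apply Theorem 5.1 with $x^*=0$. Since $-u_1-Tu_1\in\partial f(u_1)$,
$$\Delta=\|u_1\|^2+f(u_1)+\langle u_1,Tu_1\rangle\le\langle\bar p,u_1+Tu_1\rangle\le3\delta\|u_1\|.$$
Hence $\Delta\le9\delta^2$. As $2\theta/\pi=1-2/m$, (6.2.1) will follow once we prove that
$$\|d_n\|\le C\rho(n)\quad(n\ge1),\qquad\text{where }\rho(t):=r(t)/t.\tag{6.2.2}$$

If $u_k=(y_1,\dots,y_m)$ then $y_\nu=P_\nu(y_{\nu-1}-y_\nu/k)$. So $\|Ay_m-y_m\|\le\sqrt m\,\rho(k)$ and, with $C_1:=2+\sqrt m$,
$$\|x_k\|\le2\|y_m\|+k\|Ay_m-y_m\|\le C_1k\rho(k).$$
Fix an integer $K$ with $\eta^K\le1/8$. Applying Lemma 6.1 $K$ times,
$$\|d_{2Kk}\|^2\le\tfrac18\|d_{Kk}\|^2+C_1^2\rho(k)^2.$$
We have $\|d_K\|\le\|d_0\|\le C_1\rho(1)$, and Lemma 3.1(a) gives $\rho(s)\le(t/s)\rho(t)$ for $s\le t$. By induction, $\|d_{K2^j}\|^2\le8C_1^2\rho(2^j)^2$ for all $j\ge0$.

If $K2^j\le n<K2^{j+1}$ then $\rho(2^j)\le2K\rho(n)$, and if $1\le n<K$ then $\rho(1)\le K\rho(n)$. Since $\|d_n\|$ is nonincreasing, this proves (6.2.2). The remaining assertions follow from (6.2.1) by grouping the indices $n$ into dyadic blocks. □

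We finish by showing that the power of the logarithm is exact, even for projections onto congruent polytopes.

**Theorem 6.3.** *Let $m\ge2$. There is $c>0$, depending only on $m$, such that:*

(a) *For every $N\ge2$, there are $m$ congruent polytopes in a Euclidean space, and a point $x_0$ within distance $1$ of each of them, for which cyclic projections satisfy*
$$\|d_n\|\ge c\,n^{-1/2}(\log N)^{-1/m}\qquad(1\le n\le N).$$
*Consequently, $\sum_{n=1}^N\|d_n\|^2\ge c^2(\log N)^{1-2/m}$.*

(b) *There are $m$ nonempty closed convex subsets of $\ell^2$ and a point $x_0$ for which cyclic projections satisfy*
$$\|d_n\|\ge\frac{c}{n^{1/2}(\log n)^{1/m}\log\log n}\qquad(n\ge3).$$
*In particular, $\sum_n\|d_n\|^2=\infty$ if $m\ge3$.*

*Proof.* (a) Use the notation of Lemma 2.3, with $\beta=2/m$ and with $k$ to be chosen below. Let $e:=(1,0)$, $\zeta:=e^{2\pi i/m}$ and $Z(\xi,w):=(\xi,\zeta w)$. Take the polytopes $ZQ,Z^2Q,\dots,Z^mQ$ and the starting point $x_0:=p_0$. If $P_Q$ is the projection onto $Q$ and $B:=P_QZ^{-1}$, then $B$ is nonexpansive and $A=B^m$.

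We have $1-\zeta^{-1}=\gamma e^{i\theta}$, where $\gamma:=2\sin(\pi/m)\le2$. Put $p_j':=p_j-\gamma\Lambda^{-j}e$. Then
$$Z^{-1}p_j'=p_j-\gamma(\Lambda^{-j},e^{i\theta}w_j),$$
and Lemma 2.3(b) gives $Bp_j'=p_j$. This has two consequences. First, for $0\le j\le k$ and $l\ge0$,
$$\|B^lp_0-p_0\|\le2\|p_0-p_j'\|+2l\Lambda^{-j}.\tag{6.3.1}$$
Second, if $1\le j\le k$ and $\langle x,e\rangle\le\Lambda^j/2$ then
$$\begin{aligned}\|Bx-p_j\|^2&\le\|x-p_j\|^2+2\gamma\Lambda^{-j}\langle x-p_j,e\rangle+\gamma^2\Lambda^{-2j}\\&\le\|x-p_j\|^2-\gamma/2.\end{aligned}\tag{6.3.2}$$

By (6.3.1) and Lemma 2.3(a), there is a constant $C_2$, independent of $k$, such that $\|B^lp_0-p_0\|\le C_2\Lambda^j$ whenever $j\le k$ and $l\le2m\Lambda^{2j}$. Fix an integer $h\ge1$ with $\Lambda^h\ge2(1+C_2)$, and take
$$k:=\lceil\log N/(2\log\Lambda)\rceil+h.$$

Given $1\le n\le N$, let $j\ge0$ be least with $\Lambda^{2j}\ge n$. Then $j+h\le k$, and $\langle B^lp_0,e\rangle\le\Lambda^{j+h}/2$ for all $l\le m(n+1)$. So (6.3.2) applies, with $j+h$ in place of $j$, to each of the $m$ steps from $x_n$ to $x_{n+1}$. Hence
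$$\gamma/2\le\|x_n-p_{j+h}\|^2-\|x_{n+1}-p_{j+h}\|^2\le2\|d_n\|\,\|x_n-p_{j+h}\|\le C\sqrt n\,\|d_n\|.$$
The distance from $x_0$ to each polytope is at most $2\|w_0\|\le C(\log N)^{1/m}$. A dilation now gives (a).

(b) For $s=1,2,\dots$, take the example from (a) with $N=2^{2^s}$, translate it so that $x_0=0$, and dilate it by $1/s$. In the Hilbert direct sum, let the $\nu$th set consist of the square summable sequences whose components lie in the $\nu$th polytopes. These sets are closed and convex, and they are nonempty because $\sum_ss^{-2}<\infty$.

The projections act componentwise. Thus $\|d_n\|\ge c\,n^{-1/2}2^{-s/m}/s$ whenever $2^s\ge\log_2n$, and the result follows by taking the least such $s$. □
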